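\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DE}{\Delta_{\mathbb{E}}}

\title{Bounding the Privilege Modeling Discrepancy\\ from the State Aggregation Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Reinforcement Learning (RL) agent trained in simulation often has to replace privileged states by predictions once it is deployed. The main theorem of He et al.\ on the Historical Information Bottleneck bounds the resulting value discrepancy by two terms. One measures how far the value functions deviate from their conditional means, and the other is the total variation (TV) error of the predictor. We prove this theorem with one subtraction of Bellman equations and one triangle inequality, following a pattern known from state aggregation. The proof never compares the predictor with the true distribution, so it also shows that the TV term can be deleted. A three-state example attains the remaining bound at every value of the TV error.
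\end{abstract}

\section{Introduction}

Simulators expose quantities that a physical robot cannot measure, such as friction and terrain height. Many controllers use this \emph{privileged knowledge} during training and estimate it from past observations at deployment \cite{lee,rma}. The basic theoretical question is how much the value function changes when the estimate replaces the truth.

He et al.\ \cite{hib} answer this question with their \emph{privilege modeling discrepancy} theorem (Theorem~2 of their paper), on which they base the Historical Information Bottleneck (HIB) method. Their proof, the only one we know, first factorizes the next-state distribution using a causal graph. It then splits the discrepancy into four terms, bounds one of them by a TV distance through H\"older's inequality, and solves a recursion over time. The TV distance is the cost of evaluating both value functions at the \emph{same} privileged state at the next step.

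Our observation is that this cost need not be paid. The discrepancy in the theorem already compares the value functions at \emph{different} privileged states, one true and one predicted. The next step presents another comparison of exactly this kind, so the recursion closes at once.

This note makes three contributions: (i) We give a self-contained proof of the theorem in two inequalities, with no factorization, model-error term or H\"older step. (ii) The same proof removes the TV term without any additional hypothesis. (iii) We show that the constant in the remaining term is optimal.

\section{Related Work}

\textbf{Learning with Privileged Knowledge.}
Charging model error in TV distance, as in \cite{hib}, is familiar from the simulation lemma of Kearns and Singh \cite{kearns}. Under partial observability, McAllester and Singh \cite{mcallester} bound the effect of simplifying beliefs, and Cai et al.\ \cite{cai} give guarantees for learning when states are visible during training. Bozkurt et al.\ \cite{bozkurt} bound the loss from feeding a state estimate to the fully observed optimal policy, under smoothness assumptions. These works bound different quantities. We keep the quantity and the hypotheses of \cite{hib}.

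\medskip\noindent
\textbf{State Aggregation for RL.}
If optimal values vary by at most $\varepsilon$ within each class of states, merging the classes changes them by at most $\varepsilon/(1-\gamma)$. Bounds of this form appear in Tsitsiklis and Van Roy \cite{tvr}, Hutter \cite{hutter} and Abel et al.\ \cite{abel}. The closest argument to ours is Hutter's \cite[Lemma~4 and Theorems~5 and~7(i)]{hutter}, and we take our proof pattern from it: name the worst discrepancy, bound the averaged discrepancy by $\gamma$ times it, and pay once for removing the average. In that setting, one of the two value functions is constant on each class. What we add is that the pattern still works when both functions vary and are averaged under unrelated distributions, which is the situation in \cite{hib}. No result from these papers is used in our proofs.

\section{Preliminaries}

We use the notation of \cite{hib}. Let $\mathcal{M}=(\mathcal{S}^l,\mathcal{S}^p,\mathcal{A},P,r,\gamma)$ be a finite Markov decision process (MDP) with $|r|\le r_{\max}$ and $0\le\gamma<1$. Its state has a local part $s^l$, which the agent sees, and a privileged part $s^p$. The optimal value function $Q^*$ is the unique bounded solution of
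\begin{equation}\label{eq:star}
Q^*(s^l_t,s^p_t,a_t)=r(s^l_t,s^p_t,a_t)+\gamma\,\E_{(s^l_{t+1},s^p_{t+1})\sim P(\cdot|s^l_t,s^p_t,a_t)}\Big[\max_{a'}Q^*(s^l_{t+1},s^p_{t+1},a')\Big].
\end{equation}

A history $h_t$ lists local states and actions up to and including $s^l_t$. Its successor $h_{t+1}$ is formed by appending $(a_t,s^l_{t+1})$ and, if the length is fixed, dropping the oldest entries. We write $P(\cdot|h_t)$ for the true conditional distribution of $s^p_t$ and $\hat P(\cdot|h_t)$ for an arbitrary model of it. Drawing $s^p_t\sim P(\cdot|h_t)$ and making one transition of $\mathcal{M}$ with action $a_t$ gives a next local state, whose distribution is written $P(\cdot|h_t,a_t)$.

\begin{definition}[Value Function with Predicted Privileged State]\label{def:qhat}
A value function for the model $\hat P$ is a uniformly bounded sequence $(\hat Q_t)_{t\ge t_0}$ such that, for every $t\ge t_0$, every possible history $h_t$ and every action $a_t$,
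\begin{equation}\label{eq:hat}
\begin{aligned}
\E_{\hat s^p_t\sim\hat P(\cdot|h_t)}\big[\hat Q_t(s^l_t,\hat s^p_t,a_t)\big]
&=\E_{s^p_t\sim P(\cdot|h_t)}\big[r(s^l_t,s^p_t,a_t)\big]\\
&\quad+\gamma\,\E_{s^l_{t+1}\sim P(\cdot|h_t,a_t),\;\hat s^p_{t+1}\sim\hat P(\cdot|h_{t+1})}\Big[\max_{a'}\hat Q_{t+1}(s^l_{t+1},\hat s^p_{t+1},a')\Big].
\end{aligned}
\end{equation}
\end{definition}

Eq.~\eqref{eq:hat} is the Bellman equation that specifies $\hat Q$ in \cite[Appendix~A.3]{hib}: rewards and local states come from the real environment, and only the privileged input of $\hat Q$ is predicted. That proof bounds $\hat Q$ by $r_{\max}/(1-\gamma)$, whereas any uniform bound suffices here.

We abbreviate the two conditional means as
\[
m(h_t,a)=\E_{s^p\sim P(\cdot|h_t)}\big[Q^*(s^l_t,s^p,a)\big],\qquad
\hat m(h_t,a)=\E_{\hat s^p\sim\hat P(\cdot|h_t)}\big[\hat Q_t(s^l_t,\hat s^p,a)\big].
\]
The two error measures of \cite{hib}, with their sup norms written out, are
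\begin{align}
\DE&=\sup_{t\ge t_0}\Big(\sup_{h_t,s^p,a}\big|Q^*(s^l_t,s^p,a)-m(h_t,a)\big|+\sup_{h_t,\hat s^p,a}\big|\hat Q_t(s^l_t,\hat s^p,a)-\hat m(h_t,a)\big|\Big),\label{eq:delta}\\
\epsilon_{\hat P}&=\sup_{t\ge t_0}\,\sup_{h_{t+1}}D_{\rm TV}\big(P(\cdot|h_{t+1})\,\|\,\hat P(\cdot|h_{t+1})\big).\label{eq:eps}
\end{align}
The quantity to be bounded is the value discrepancy
\begin{equation}\label{eq:D}
D=\sup_{t\ge t_0}\ \sup_{h_t,s^p,\hat s^p,a}\big|Q^*(s^l_t,s^p,a)-\hat Q_t(s^l_t,\hat s^p,a)\big|.
\end{equation}
Here $s^p$ and $\hat s^p$ vary separately, so a bound on $D$ holds for every realization of the prediction.

\section{Theoretical Analysis}

\subsection{Privilege Modeling Discrepancy}

Theorem~2 of He et al.\ \cite{hib} is the inequality
\begin{equation}\label{eq:original}
D\le\frac{\DE}{1-\gamma}+\frac{2\gamma r_{\max}}{(1-\gamma)^2}\,\epsilon_{\hat P}.
\end{equation}
Its second term is nonnegative, so it follows from the next theorem.

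\begin{theorem}[Privilege modeling discrepancy without the TV term]\label{thm:main}
For every model $\hat P$ and every value function $(\hat Q_t)_{t\ge t_0}$ for that model,
\[
D\le\frac{\DE}{1-\gamma}.
\]
In particular, Eq.~\eqref{eq:original} holds.
\end{theorem}

Appendix~\ref{app:main} contains the proof, which has two steps. The means $m$ and $\hat m$ have the same reward term, so they differ by at most $\gamma D$. Passing from the means to individual values costs at most $\DE$. Together these give $D\le\DE+\gamma D$.

\subsection{Tightness of the Discrepancy Bound}

One might expect an accurate predictor to improve the coefficient of $\DE$. In the worst case it does not, even when $\hat P=P$.

\begin{theorem}[Tightness at every modeling error]\label{thm:tight}
For all $\gamma\in[0,1)$, $\delta\in[0,r_{\max}]$ and $\epsilon\in[0,1]$, there are an MDP with three states and two actions, a model $\hat P$, and a value function for that model such that
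\[
\DE=\delta,\qquad \epsilon_{\hat P}=\epsilon,\qquad D=\frac{\delta}{1-\gamma}.
\]
\end{theorem}

The construction is in Appendix~\ref{app:tight}. The two theorems affect how Eq.~\eqref{eq:original} should be read. Its TV term is slack, so the presence of that term is not by itself a reason to minimize $\epsilon_{\hat P}$. The predictor can still matter, because it enters both Eq.~\eqref{eq:hat} and $\DE$.

\section{Conclusion and Limitation}

The privilege modeling discrepancy theorem follows from a single contraction step once the true and predicted privileged states are allowed to differ. The resulting bound is stronger than the original and is attained. As in \cite{hib}, the theorem takes a solution of Eq.~\eqref{eq:hat} as given, and it compares value functions. It does not address whether a training procedure finds such a solution, and it has no bearing on the experimental results reported for HIB.

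\begin{thebibliography}{10}
\small

\bibitem{lee}
J.~Lee, J.~Hwangbo, L.~Wellhausen, V.~Koltun, and M.~Hutter.
Learning quadrupedal locomotion over challenging terrain.
\emph{Science Robotics}, 5(47), 2020.

\bibitem{rma}
A.~Kumar, Z.~Fu, D.~Pathak, and J.~Malik.
RMA: Rapid motor adaptation for legged robots.
In \emph{Robotics: Science and Systems}, 2021.

\bibitem{hib}
H.~He, P.~Wu, C.~Bai, H.~Lai, L.~Wang, L.~Pan, X.~Hu, and W.~Zhang.
Bridging the sim-to-real gap from the information bottleneck perspective.
In \emph{Proceedings of the 8th Conference on Robot Learning}, PMLR 270:473--495, 2025. arXiv:2305.18464.

\bibitem{kearns}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem{mcallester}
D.~McAllester and S.~Singh.
Approximate planning for factored POMDPs using belief state simplification.
In \emph{Uncertainty in Artificial Intelligence}, 1999. arXiv:1301.6719.

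\bibitem{cai}
Y.~Cai, X.~Liu, A.~Oikonomou, and K.~Zhang.
Provable partially observable reinforcement learning with privileged information.
arXiv:2412.00985, 2024.

\bibitem{bozkurt}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang.
Sub-optimality bounds for certainty equivalent policies in partially observed systems.
arXiv:2602.02814, 2026.

\bibitem{tvr}
J.~N. Tsitsiklis and B.~Van Roy.
Feature-based methods for large scale dynamic programming.
\emph{Machine Learning}, 22:59--94, 1996.

\bibitem{hutter}
M.~Hutter.
Extreme state aggregation beyond MDPs.
arXiv:1407.3341, 2014.

\bibitem{abel}
D.~Abel, D.~E. Hershkowitz, and M.~L. Littman.
Near optimal behavior via approximate state abstraction.
In \emph{International Conference on Machine Learning}, 2016. arXiv:1701.04113.

\end{thebibliography}

\appendix
\section{Theorems and Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

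\begin{proof}
Fix $t\ge t_0$, $h_t$ and $a_t$, and write $m=m(h_t,a_t)$ and $\hat m=\hat m(h_t,a_t)$. Let $\E$ denote expectation over the successive draws
\[
s^p_t\sim P(\cdot|h_t),\qquad (s^l_{t+1},s^p_{t+1})\sim P(\cdot|s^l_t,s^p_t,a_t),\qquad \hat s^p_{t+1}\sim\hat P(\cdot|h_{t+1}).
\]
Average Eq.~\eqref{eq:star} over $s^p_t$ and subtract Eq.~\eqref{eq:hat}. The rewards cancel, leaving
\begin{equation}\label{eq:means}
|m-\hat m|=\gamma\,\Big|\E\Big[\max_{a'}Q^*(s^l_{t+1},s^p_{t+1},a')-\max_{a'}\hat Q_{t+1}(s^l_{t+1},\hat s^p_{t+1},a')\Big]\Big|\le\gamma D,
\end{equation}
by $|\max f-\max g|\le\max|f-g|$ and Eq.~\eqref{eq:D}. Hence, for all $s^p$ and $\hat s^p$,
\[
\begin{aligned}
\big|Q^*(s^l_t,s^p,a_t)-\hat Q_t(s^l_t,\hat s^p,a_t)\big|
&\le\big|Q^*(s^l_t,s^p,a_t)-m\big|+\big|\hat Q_t(s^l_t,\hat s^p,a_t)-\hat m\big|+|m-\hat m|\\
&\le\DE+\gamma D.\qquad\qquad\rhd\ \text{Eqs.~\eqref{eq:delta} and \eqref{eq:means}}
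\end{aligned}
\]
Taking the supremum gives $D\le\DE+\gamma D$. Since $Q^*$ and $\hat Q$ are bounded, $D$ is finite, and so $D\le\DE/(1-\gamma)$.
\end{proof}

\begin{remark}[Scope of the Proof]
The proof is unchanged if $\hat Q_t$ also takes $h_t$ as an input, or if the spaces are infinite, provided the expectations are defined and $\max$ is read as $\sup$. It is also unchanged if $s^p$ and $\hat s^p$ are restricted, in both $D$ and $\DE$, to values that can occur together with $h_t$, because the successors drawn above can occur together with $h_{t+1}$. Boundedness cannot be dropped from Theorem~\ref{thm:main} or from Eq.~\eqref{eq:original}: for $\gamma>0$, adding $\gamma^{-t}$ to $\hat Q_t$ preserves Eq.~\eqref{eq:hat}, $\DE$ and $\epsilon_{\hat P}$, but makes $D$ infinite.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
Take a single local state, which we omit from the notation, and let
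\[
\mathcal{S}^p=\{-1,0,1\},\qquad \mathcal{A}=\{-1,1\},\qquad r(s^p,a)=\delta\,a\,s^p.
\]
At every step, including the first, the privileged state is drawn uniformly from $\{-1,1\}$, independently of the past. Thus $P(\cdot|h_t)$ is uniform on $\{-1,1\}$. Let $\hat P(\cdot|h_t)$ put mass $\epsilon$ on $0$ and mass $(1-\epsilon)/2$ on each of $\pm1$. Then $\epsilon_{\hat P}=\epsilon$.

An agent that sees $s^p\in\{-1,1\}$ earns the largest possible reward $\delta$ by playing $a=s^p$. Therefore
\[
Q^*(s^p,a)=\delta\,a\,s^p+\frac{\gamma\delta}{1-\gamma},\qquad m(h_t,a)=\frac{\gamma\delta}{1-\gamma}.
\]
Each action has expected reward zero given $h_t$, so $\hat Q_t\equiv0$ satisfies Eq.~\eqref{eq:hat}, with $\hat m\equiv 0$. Substituting into Eqs.~\eqref{eq:delta} and \eqref{eq:D} gives $\DE=\delta$ and $D=\delta+\gamma\delta/(1-\gamma)=\delta/(1-\gamma)$.
\end{proof}

\end{document}
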